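\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\SNR}{\mathrm{SNR}}

\begin{document}

\title{The Multicast Penalty of Analog Network Coding in Layered Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Cai showed that analog network coding (ANC) attains its upper bound in the generalized high-SNR regime, where only one layer of a relay network is noisy. Their scheme matches the amplification gains of that layer to the destination. We ask what is lost when one fixed set of scalar gains must serve $K$ destinations. In that regime, for a fixed channel in which every noisy relay reaches every destination, the SNR drops by a factor of at most $K$ for nonnegative channel gains and at most $K^2$ for arbitrary real ones. The first factor is sharp, and the second is sharp up to a constant. We then consider networks with $L$ hops and no distinguished layer, in which the channel and amplification gains are nonnegative. We give a min-cut upper bound on the ANC multicast rate. When every link has SNR at least $L$, the worst-case gap to this bound is $\frac12\log K+\log L+O(1)$ bits. None of these guarantees depends on the number of relays. If negative amplification gains are allowed, the multicast loss is unbounded already with three hops and two destinations.
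\end{abstract}

\section{Introduction}
In a noiseless network, multicast costs nothing: one linear code serves all destinations at the smallest of the rates that they could obtain separately \cite{acly,lyc}. Analog network coding is the wireless counterpart of such a code. Each relay scales the noisy sum that it hears and sends it on \cite{katti}.

Mari\'c, Goldsmith and M\'edard \cite{mgm} proved that full-power ANC approaches the capacity of a layered network when all relays are at high SNR. Their gains do not depend on the destination. Liu and Cai \cite{lc,lc2} allowed one layer to be noisy and showed that full power can then be suboptimal. In their scheme, each noisy relay divides by its effective gain to the destination, so that the network performs maximal-ratio combining. Two destinations will in general require different gains. It is therefore natural to ask how much of the multicast theorem survives for ANC. We call the ratio of the smallest unicast SNR to the best multicast SNR the \emph{multicast penalty}. To our knowledge it has not been studied.

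Later work on ANC at general SNR, such as \cite{ajc}, treats one destination. Niesen and Diggavi \cite{nd} obtained unicast guarantees independent of the number of relays for symmetric two-hop networks. For multicast, amplify-and-forward attains the optimal multiplexing gain in fading networks \cite{gk}, but that statement does not see constant factors in the SNR. Quantizing relays achieve the multicast capacity within a gap that grows with the number of nodes \cite{adt}.

The closest work is on multicast beamforming. For complex two-hop networks with $J$ power constraints, rounding a semidefinite relaxation loses a factor $O(K\log J)$; see \cite[Prop.~1]{wspm}. This compares an algorithm with the multicast optimum, whereas we compare the multicast optimum with the unicast optima. When no noise is forwarded, a factor of order $K^2$ is familiar for real channels, both from semidefinite relaxation \cite{lstz} and from the plank theorems of Bang and Ball \cite{bang,ball}. The difficulty in ANC is that each destination sees the forwarded noise through its own quadratic form, and these forms need not be comparable.

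We prove the following results for fixed scalar gains.
\begin{itemize}
\item In the generalized high-SNR regime of Definition~\ref{def:reg}, the penalty is at most $K$ for nonnegative channels and at most $K^2$ for real channels. For two hops, the bounds $K$ and $2K^2$ hold at all powers. The factor $K$ is sharp and the order $K^2$ is necessary.
\item For nonnegative channel and amplification gains, the layer bound of \cite{lc} extends to a min-cut bound $M$ on the SNR. If every link has SNR at least $L$, all destinations can simultaneously obtain an SNR of $M/(eKL\lceil L/2\rceil)$. The order $KL^2$ cannot be improved.
\item In the same class of networks, the penalty can grow linearly with $L$ even for $K=2$. With negative amplification gains it is unbounded for $L=3$ and $K=2$.
\end{itemize}

Section II describes the model. Section III shows how to merge $K$ gain vectors into one. Section IV derives the bounds on the multicast rate, Section V constructs the worst-case networks, and Section VI concludes.

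We follow the notation of \cite{lc} where possible. Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean norm, and logarithms are binary.

\section{Network Model}
The nodes form layers $0,1,\dots,L$, where $L\ge2$. Layer $0$ is the source $S$, layer $L$ consists of $K$ destinations indexed by $d=1,\dots,K$, and the other layers contain $n$ relays in total. We write $\mathcal L_i$ for layer $i$. Node $k\ne S$ receives
\begin{equation}
y_k=\sum_j h_{j,k}x_j+z_k ,
\end{equation}
where the $z_k$ are independent $\mathcal N(0,1)$ noises. The channel gains $h_{j,k}$ are real, fixed and known, and they vanish unless $j$ lies in the layer just before $k$. A \emph{link} is a pair with $h_{j,k}\ne0$. The matrix of gains from layer $i$ to layer $i+1$ is $\mathbf H_i$.

The source sends $x_S\sim\mathcal N(0,P_S)$ and relay $k$ sends $x_k=\beta_ky_k$. The amplification gains $\beta_k$ are real and do not vary with time. They are \emph{feasible} if $E[x_k^2]\le P_k$ at every relay. The SNR of the link $(j,k)$ is $h_{j,k}^2P_j$.

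\begin{definition}[Global Encoding Coefficient]
Set $\beta_S=1$ and $f_{k,k}=1$. For $j\ne k$, let
\begin{equation}\label{eq:f}
f_{j,k}=\beta_j\sum_m h_{j,m}f_{m,k},
\end{equation}
which is zero if there is no path from $j$ to $k$.
\end{definition}

The SNR at destination $d$ is then
\begin{equation}\label{eq:snr}
\SNR_d(\bm\beta)=\frac{f_{S,d}^2P_S}{\sum_{k\ne S}f_{k,d}^2}.
\end{equation}

\begin{definition}[Multicast Penalty]
With suprema taken over feasible gains, let
\begin{equation}
\Gamma=\sup_{\bm\beta}\min_d\SNR_d,\qquad
U=\min_d\sup_{\bm\beta}\SNR_d .
\end{equation}
The multicast penalty is $U/\Gamma$. We write $\Gamma^+$ and $U^+$ when the gains are restricted to $\bm\beta\ge0$.
\end{definition}

The ANC multicast rate is $\frac12\log(1+\Gamma)$, and the smallest ANC unicast rate is $\frac12\log(1+U)$. They differ by at most $\frac12\log(U/\Gamma)$ bits.

\section{Sufficient Condition for Common Gains}
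We first consider a single layer. Relay $j$ receives the signal with amplitude $s_j$ and reaches destination $d$ with effective gain $g_{d,j}$. The noise at a destination has standard deviation $\sigma\in\{0,1\}$. The SNR at $d$ is
\begin{equation}\label{eq:rho}
\rho_d(\bm\beta)=\frac{\big(\sum_jg_{d,j}s_j\beta_j\big)^2}{\sigma^2+\sum_jg_{d,j}^2\beta_j^2}.
\end{equation}
When $\sigma=0$, we assume that all $g_{d,j}\ne0$ and consider only $\bm\beta\ne0$.

\begin{thm}\label{thm:merge}
Suppose that for each $d$ there is a vector $\bm\beta^{(d)}$ with $\rho_d(\bm\beta^{(d)})\ge V>0$. Then there is one vector $\bm\beta$ with $|\beta_j|\le\max_d|\beta^{(d)}_j|$ for all $j$ and $\rho_d(\bm\beta)\ge\gamma$ for all $d$, where

(i) $\gamma=V/K$ if all $g_{d,j}\ge0$;

(ii) $\gamma=V/((1+\sigma^2)K^2)$ in general.
\end{thm}

\begin{IEEEproof}
By changing the signs of $s_j$ and $\beta_j$ together, we may assume $s_j\ge0$. We may also assume that all $g_{d,j}\ne0$. Indeed, for $\sigma=1$ we can replace the zero entries by small positive numbers and pass to a limit, since \eqref{eq:rho} is continuous and $\bm\beta$ ranges over a compact set.

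Let $\Delta=\{\mathbf c\in\mathbb R^K:\mathbf c\ge0,\ \sum_dc_d=1\}$. For $\mathbf c\in\Delta$, define
\begin{gather*}
e_j=\sum_dc_d\big|g_{d,j}\beta_j^{(d)}\big|,\\
p_j=\sum_dc_d|g_{d,j}|,\qquad q_j=\sum_dc_d^2g_{d,j}^2 .
\end{gather*}
Then $\mathbf e\ne0$, and
\begin{equation}\label{eq:pq}
0<q_j\le p_j^2\le Kq_j,\qquad e_j/p_j\le\max_d|\beta_j^{(d)}|.
\end{equation}
The hypothesis and the triangle inequality give
\begin{align}
\sum_js_je_j&\ge\sqrt V\sum_dc_d\Big(\sigma^2+\sum_j\big(g_{d,j}\beta_j^{(d)}\big)^2\Big)^{1/2}\nonumber\\
&\ge\sqrt{V(\sigma^2+\|\mathbf e\|^2)}.\label{eq:mink}
\end{align}

In each case we choose continuous functions $\mathbf t(\mathbf c)\ne0$ and $\mu_d(\mathbf c)$, put $\nu_d=(\sigma^2+\sum_jg_{d,j}^2t_j^2)^{1/2}>0$, and verify that
\begin{equation}\label{eq:avg}
\sum_dc_d\mu_d\ge\sqrt\gamma\sum_dc_d\nu_d\quad\text{for all }\mathbf c\in\Delta .
\end{equation}
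The Knaster--Kuratowski--Mazurkiewicz lemma \cite{kkm} states that closed sets $C_1,\dots,C_K\subseteq\Delta$ have a common point if every $\mathbf c$ lies in some $C_d$ with $c_d>0$. By \eqref{eq:avg}, it applies to $C_d=\{\mu_d\ge\sqrt\gamma\,\nu_d\}$. Hence some $\mathbf c$ satisfies
\begin{equation}\label{eq:all}
\mu_d\ge\sqrt\gamma\,\nu_d\quad\text{for all }d.
\end{equation}

(i) Take $t_j=e_j/p_j$ and $\mu_d=\sum_jg_{d,j}s_jt_j$. Then $\sum_dc_d\mu_d=\sum_js_je_j$. By the Schwarz inequality and \eqref{eq:pq},
\[
\Big(\sum_dc_d\nu_d\Big)^2\le K\Big(\sigma^2+\sum_jq_jt_j^2\Big)\le K(\sigma^2+\|\mathbf e\|^2).
\]
So \eqref{eq:avg} follows from \eqref{eq:mink}. At the point \eqref{eq:all}, we take $\bm\beta=\mathbf t$.

(ii) Take
\[
w_j=\frac{e_j}{Kq_j},\quad t_j=w_jp_j,\quad \mu_d=c_d\sum_jg_{d,j}^2s_jw_j .
\]
By \eqref{eq:pq}, $t_j\le e_j/p_j$ and $Kq_jt_j^2\le e_j^2$. Now $\sum_dc_d\mu_d=\frac1K\sum_js_je_j$, while
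\begin{align*}
\sum_dc_d\nu_d&\le\sigma+\Big(K\sum_jq_jt_j^2\Big)^{1/2}\le\sigma+\|\mathbf e\|\\
&\le\sqrt{(1+\sigma^2)(\sigma^2+\|\mathbf e\|^2)} .
\end{align*}
This proves \eqref{eq:avg}. Fix $\mathbf c$ as in \eqref{eq:all}. Every $\mu_d$ is positive, and so is every $c_d$.

It remains to choose signs, for which we use Bang's argument \cite{bang}. Let $\bm\epsilon\in\{\pm1\}^K$ maximize
\[
Q(\bm\epsilon)=\sum_js_jw_j\Big(\sum_d\epsilon_dc_dg_{d,j}\Big)^2,
\]
and put $\beta_j=w_j\sum_d\epsilon_dc_dg_{d,j}$. Reversing $\epsilon_d$ changes $Q$ by
\[
4c_d\Big(\mu_d-\epsilon_d\sum_jg_{d,j}s_j\beta_j\Big),
\]
which cannot be positive. So the numerator of \eqref{eq:rho} is at least $\mu_d^2$. Since $|\beta_j|\le t_j$, the denominator is at most $\nu_d^2$. The theorem follows from \eqref{eq:all} and \eqref{eq:pq}.
\end{IEEEproof}

\begin{cor}\label{cor:two}
In every two-hop network and at all powers, $\Gamma\ge U/(2K^2)$. If the channel gains are nonnegative, then $\Gamma\ge U/K$.
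\end{cor}

\begin{IEEEproof}
For $L=2$, \eqref{eq:snr} is \eqref{eq:rho} with $\sigma=1$, $s_j=h_{S,j}\sqrt{P_S}$ and $g_{d,j}=h_{j,d}$. The feasible set is the box $\beta_j^2\le P_j/(1+s_j^2)$. If $U>0$, apply Theorem~\ref{thm:merge} to the $K$ unicast optimizers.
\end{IEEEproof}

\section{Upper and Lower Bounds to the ANC Multicast Rate}

\subsection{Multicast in the Generalized High-SNR Regime}
We use the regime of \cite{lc} in the following form.

\begin{definition}\label{def:reg}
Fix the channel gains, a layer $l$ with $1\le l\le L-1$, and the positive powers of layer $l-1$. Assume that every relay can be reached from $S$, and that every relay of layer $l$ has a path to every destination. The generalized high-SNR regime is the limit in which all other powers equal $P$ and $P\to\infty$.
\end{definition}

The largest signal power that layer $l$ can receive is
\begin{equation}\label{eq:Pi}
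\Pi=\max\big\{\|\mathbf H_{l-1}\mathbf a\|^2: a_j^2\le P_j,\ j\in\mathcal L_{l-1}\big\}.
\end{equation}
For $\mathbf H_{l-1}\ge0$, this is the quantity $\mathbf P_{R,l}^T\mathbf P_{R,l}$ of \cite{lc}, that is, the sum over $k\in\mathcal L_l$ of $P_{R,k}=(\sum_jh_{j,k}\sqrt{P_j})^2$. In that case the limit $U\to\Pi$ below is the unicast result of \cite{lc}.

\begin{thm}\label{thm:high}
In the generalized high-SNR regime, $U\to\Pi$ and
\begin{equation}
\liminf_{P\to\infty}\Gamma\ge\Pi/K^2 .
\end{equation}
If $\mathbf H_l,\dots,\mathbf H_{L-1}$ are nonnegative, then $\liminf\Gamma\ge\Pi/K$.
\end{thm}

\begin{IEEEproof}
We have $f_{S,d}=\sum_{j\in\mathcal L_l}f_{S,j}f_{j,d}$. The Schwarz inequality and the power constraints of layer $l-1$ give
\[
\SNR_d\le\sum_{j\in\mathcal L_l}f_{S,j}^2P_S\le\Pi .
\]

For the lower bounds, let $\mathbf a$ attain \eqref{eq:Pi}, and put $\mathbf s=\mathbf H_{l-1}\mathbf a$ and $X=x_S/\sqrt{P_S}$. We first arrange that
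\begin{equation}\label{eq:clean}
y_j\to s_jX+z_j,\qquad j\in\mathcal L_l,
\end{equation}
in mean square. For $l=1$ this holds exactly, with $a_S=\sqrt{P_S}$.

For $l\ge2$, each $f_{S,j}$ with $j\in\mathcal L_{l-1}$ is a nonzero polynomial in the earlier gains, because distinct paths give distinct monomials. Fix the gains of layers $1,\dots,l-2$ so that none of these polynomials vanishes. Scale them so that $|\beta_kf_{S,k}|<1$ in those layers. They are then feasible for large $P$. Let each $j\in\mathcal L_{l-1}$ use the gain $a_j\,\mathrm{sgn}(f_{S,j})/\sqrt{E[y_j^2]}$. Its output has power $a_j^2$ and tends to $a_jX$, which proves \eqref{eq:clean}.

In the same way, fix the gains after layer $l$ so that the effective gain $g_{d,j}$ from $x_j$ to $y_d$ is nonzero for all $j\in\mathcal L_l$ and all $d$. In the nonnegative case, take these gains equal to $1$, so that $g_{d,j}>0$.

Finally, let layer $l$ use $P^{1/4}\bm\beta$ for a fixed $\bm\beta\ne0$. From layer $l$ onward, the transmitted powers are $O(P^{1/2})$ and hence eventually feasible. Moreover,
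\[
P^{-1/4}y_d\to\sum_jg_{d,j}\beta_j(s_jX+z_j).
\]
Thus $\SNR_d\to\rho_d(\bm\beta)$ with $\sigma=0$. The matched gains $\beta^{(d)}_j=s_j/g_{d,j}$ of \cite{lc} give $\rho_d=\|\mathbf s\|^2=\Pi$, so $U\to\Pi$. Theorem~\ref{thm:merge} with $V=\Pi$ gives both bounds on $\Gamma$.
\end{IEEEproof}

\subsection{Min-Cut Upper Bound}
We now allow all powers to be finite. Replacing $h_{j,k}$ by $h_{j,k}\sqrt{P_j}$, we assume in the rest of this section that every $P_j=1$.

Any feasible choice of gains defines a flow. For a destination $d$ with $f_{S,d}\ne0$, put
\begin{equation}\label{eq:flow}
u_j=\beta_jf_{S,j},\quad v^d_k=\frac{f_{k,d}}{f_{S,d}},\quad
\varphi^d_{j,k}=u_jh_{j,k}v^d_k .
\end{equation}
The total of $\varphi^d$ entering a relay $k$ is $f_{S,k}v_k^d$. By \eqref{eq:f}, the same total leaves it. The total entering $d$ is $1$, and nothing enters the other destinations. So $\varphi^d$ is a unit flow from $S$ to $d$, possibly with negative values. The power constraints and \eqref{eq:snr} give
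\begin{equation}\label{eq:energy}
|u_j|\le1,\qquad \sum_{k\ne S}(v_k^d)^2=\frac1{\SNR_d}.
\end{equation}

\begin{definition}
Let the channel gains be nonnegative. A \emph{cut} is a set $\Omega$ of nodes that contains $S$ and omits at least one destination. The min-cut received power is
\begin{equation}\label{eq:M}
M=\min_\Omega\sum_{k\notin\Omega}\Big(\sum_{j\in\Omega}h_{j,k}\Big)^2 .
\end{equation}
\end{definition}

The cut consisting of layers $0,\dots,l-1$ has value $\mathbf P_{R,l}^T\mathbf P_{R,l}$. For nonnegative gains, the next theorem therefore contains the layer bounds of \cite{lc,lc2}.

\begin{thm}\label{thm:cut}
If the channel gains are nonnegative, then $\Gamma^+\le U^+\le M$.
\end{thm}

\begin{IEEEproof}
Let $\Omega$ attain \eqref{eq:M}, let $d\notin\Omega$, and let $\bm\beta\ge0$ be feasible with $f_{S,d}\ne0$. The flow $\varphi^d$ is nonnegative, so
\[
1\le\sum_{j\in\Omega,\,k\notin\Omega}\varphi^d_{j,k}
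\le\sum_{k\notin\Omega}v_k^d\sum_{j\in\Omega}h_{j,k}
\le\sqrt{\frac M{\SNR_d}},
\]
by \eqref{eq:energy} and the Schwarz inequality.
\end{IEEEproof}

\subsection{Lower Bound for Any Number of Layers}

\begin{thm}\label{thm:deep}
If the channel gains are nonnegative, then
\begin{equation}\label{eq:low1}
\Gamma^+\ge\frac{M}{KL\lceil L/2\rceil}-\frac nL .
\end{equation}
If in addition every link has SNR at least $1/\delta$, then
\begin{equation}\label{eq:low2}
\Gamma^+\ge\frac{M}{KL\lceil L/2\rceil(1+\delta)^{L-1}} .
\end{equation}
\end{thm}

The scheme of \cite{lc} uses matched gains in one layer and full power elsewhere. Here each relay follows one of these two rules, and a fixed point decides which. The relays at full power then form a cut. The resulting flow plays the role of a blocking flow \cite{dinic}.

\begin{IEEEproof}
We may assume $M>0$. Put $F=M/(K\lceil L/2\rceil)$, and let $h_{\min}$ be the smallest gain of a link. Let $\psi$ be a continuous function on $[0,\infty)$ with $0\le\psi(s)\le s$ for all $s$, and $\psi(s)=s$ for $s\ge h_{\min}$.

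\emph{Step 1: the gains.} Give each relay a nominal amplitude $\alpha_k\in[0,1]$, and set $\alpha_S=1$. Define
\[
s_k=\sum_jh_{j,k}\alpha_j,\qquad r_k=\sqrt{1+s_k^2},
\]
and let relay $k$ use $\beta_k=\alpha_k/r_k$. If $E[x_j^2]\le\alpha_j^2$ throughout one layer, the triangle inequality gives $E[y_k^2]\le r_k^2$ in the next. By induction these gains are feasible. This is the sufficient condition of \cite[Thm.~1]{lc} for the powers $\alpha_j^2$.

Let $c_d=\min\{s_d,F/s_d\}$, with $c_d=0$ if $s_d=0$. Put
\[
w_{k,d}=c_df_{k,d}\ge0,\qquad w_k=\sum_dw_{k,d}.
\]
These are continuous functions of $\bm\alpha\in[0,1]^n$. By Brouwer's theorem, the map
\[
\alpha_k\mapsto\min\big\{1,\max\{0,\ \alpha_k+\psi(s_k)-w_k\}\big\}
\]
has a fixed point, which we use from now on. At every relay,
\begin{equation}\label{eq:fix}
w_k\le\psi(s_k),\quad\text{with equality if }\alpha_k<1 .
\end{equation}
This is immediate when $\alpha_k>0$. When $\alpha_k=0$, we have $w_k=0$, and the fixed-point equation forces $\psi(s_k)=0$. At a destination, $w_d=c_d\le s_d$.

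\emph{Step 2: signal and noise.} By \eqref{eq:f}, every relay $j$ satisfies
\begin{equation}\label{eq:out}
\sum_k\alpha_jh_{j,k}w_{k,d}=r_jw_{j,d}.
\end{equation}
Define $\Phi_{i,d}=\sum_{k\in\mathcal L_i}s_kw_{k,d}$. Summing \eqref{eq:out} over a layer gives
\begin{equation}\label{eq:mono}
\Phi_{i+1,d}=\sum_{j\in\mathcal L_i}r_jw_{j,d}\ge\Phi_{i,d},\quad 1\le i<L.
\end{equation}
At the two ends,
\[
\Phi_{1,d}=c_df_{S,d},\qquad \Phi_{L,d}=\min\{s_d^2,F\}.
\]
Since $w_{k,d}\le s_k$ for all $k\ne S$,
\begin{equation}\label{eq:noise}
c_d^2\sum_{k\ne S}f_{k,d}^2=\sum_{k\ne S}w_{k,d}^2\le\sum_{i=1}^L\Phi_{i,d}\le LF .
\end{equation}

\emph{Step 3: $\Phi_{L,d}=F$ for every $d$.} Suppose instead that $s_{d_0}^2<F$ for some $d_0$. Then $w_{d_0}=s_{d_0}$, and $T=\sum_d\Phi_{L,d}$ is less than $KF$. Let $\Omega$ consist of $S$, the relays with $\alpha_k=1$, and all destinations except $d_0$.

If $k\notin\Omega$ has a link from $\Omega$, then $s_k\ge\sum_{j\in\Omega}h_{j,k}\ge h_{\min}$. Hence $w_k=s_k$, either by \eqref{eq:fix} or because $k=d_0$. Consequently,
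\begin{equation}\label{eq:cross}
M\le\sum_{j\in\Omega,\,k\notin\Omega}\alpha_jh_{j,k}w_k .
\end{equation}

Fix an odd $i<L$. The links in \eqref{eq:cross} that enter layer $i$ end outside $\Omega$, and those that leave layer $i$ start inside $\Omega$. By \eqref{eq:out} and \eqref{eq:mono}, they contribute at most
\[
\sum_{k\in\mathcal L_i\setminus\Omega}s_kw_k+\sum_{j\in\mathcal L_i\cap\Omega}r_jw_j
\le\sum_d\Phi_{i+1,d}\le T .
\]
This covers all hops, except the last one when $L$ is odd. That hop also contributes at most $T$. Thus $M\le\lceil L/2\rceil T<M$, a contradiction.

In particular $c_d>0$, and \eqref{eq:noise} gives
\begin{equation}\label{eq:final}
\SNR_d\ge\Phi_{1,d}^2/(LF)\quad\text{for every }d.
\end{equation}

\emph{Step 4: the choice of $\psi$.} First take $\psi(s)=s$. We have
\[
(r_k-s_k)w_{k,d}\le\frac{s_k}{r_k+s_k}\le\frac12 ,
\]
so \eqref{eq:mono} yields $\Phi_{1,d}\ge F-n/2$. If $F\ge n$, then \eqref{eq:final} gives $\SNR_d\ge(F-n)/L$, which is \eqref{eq:low1}. If $F<n$, then \eqref{eq:low1} is trivial.

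Next let $0<\tau<\delta^{-1/2}\le h_{\min}$, and choose $\psi$ to vanish on $[0,\tau]$. By \eqref{eq:fix}, every relay with $w_k>0$ has $s_k>\tau$. So \eqref{eq:mono} yields $\Phi_{i+1,d}\le\sqrt{1+\tau^{-2}}\,\Phi_{i,d}$, and hence
\[
\SNR_d\ge\frac{F}{L(1+\tau^{-2})^{L-1}} .
\]
Letting $\tau\to\delta^{-1/2}$ proves \eqref{eq:low2}.
\end{IEEEproof}

\begin{cor}\label{cor:gap}
Consider all networks with $L$ hops, $K$ destinations and nonnegative channel gains, in which every link has SNR at least $L$ and every destination is reachable. Over this class,
\[
\sup\ \tfrac12\log\frac{1+M}{1+\Gamma^+}=\tfrac12\log K+\log L+O(1),
\]
with an absolute constant. For $K\ge2$,
\[
\max\Big\{K,\Big\lfloor\frac{L-2}3\Big\rfloor\Big\}\le\sup\frac{U^+}{\Gamma^+}\le eKL\Big\lceil\frac L2\Big\rceil .
\]
\end{cor}

\begin{IEEEproof}
The upper bounds follow from Theorems~\ref{thm:cut} and~\ref{thm:deep}, since $(1+1/L)^{L-1}<e$. The lower bounds are proved in Examples 3 and 4.
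\end{IEEEproof}

\begin{remark}
A gap to $M$ that is independent of $n$ requires some condition on the SNR. Take $K=1$, $L=2$, $h_{S,j}^2=n^{-1/2}$ and $h_{j,d}^2=n^{-3/2}$, a weak-link network of the kind studied in \cite{nd}. Then $M\ge\frac34\sqrt n$, while $|\beta_j|\le1$ gives $\Gamma\le1$.
\end{remark}

\section{Examples}
Every upper bound on $\Gamma$ in this section allows amplification gains of either sign.

\medskip
\noindent\emph{Example 1: The factor $K$ is sharp}

Take $L=2$ and $K$ relays, each receiving the signal with amplitude $s$, so that $\Pi=Ks^2$. Let the gain from relay $j$ to destination $d$ be $B^{dj}$. We show that, uniformly in the relay powers,
\begin{equation}\label{eq:ex1}
\limsup_{B\to\infty}\Gamma\le\Pi/K .
\end{equation}

For $\bm\beta\ne0$, let $\mathbf t^d$ be the unit vector in the direction $(B^{dj}\beta_j)_j$. Then $\SNR_d\le s^2(\sum_jt_j^d)^2$. For $d<d'$ and $j<j'$,
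\begin{equation}\label{eq:monge}
t^d_{j'}\,t^{d'}_j=B^{-(d'-d)(j'-j)}\,t^d_j\,t^{d'}_{j'} .
\end{equation}
Let $B\to\infty$ with arbitrary gains, and pass to a subsequence along which every $\mathbf t^d$ converges. By \eqref{eq:monge}, in the limit the largest index in the support of $\mathbf t^d$ is at most the smallest index in the support of $\mathbf t^{d+1}$. If all $K$ supports had two or more points, there would be at least $K+1$ relays. So one support is a single point, and that destination has limiting SNR at most $s^2$. This proves \eqref{eq:ex1}. For each $B$, Theorem~\ref{thm:high} gives $U\to\Pi$ as the relay powers grow.

\medskip
\noindent\emph{Example 2: Real channels force the order $K^2$}

Let $K\ge3$, $m=\lfloor K/3\rfloor$ and $\Theta=\frac\pi m\{0,\dots,m-1\}$. Take $L=2$ and $m^3$ relays indexed by $\bm\xi\in\bm\tau+\Theta^3$, where the shift $\bm\tau\in(0,\pi/m)^3$ is chosen below. All relays receive the same signal amplitude. The destinations are the pairs $(i,\theta)\in\{1,2,3\}\times\Theta$, with duplicates added to bring their number to $K$. The gain from $\bm\xi$ to $(i,\theta)$ is $\sin(\xi_i-\theta)\ne0$. We show that, at all relay powers,
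\begin{equation}\label{eq:ex2}
\Gamma\le3.04\,\Pi\sin^2\frac\pi{2m}.
\end{equation}
For large $K$, the right side is less than $68\,\Pi/K^2$.

Write $\langle\cdot\rangle$ for the average over the relays. For $\bm\beta\ne0$,
\begin{equation}\label{eq:ex2a}
\SNR_{i,\theta}\,\langle\beta^2\sin^2(\xi_i-\theta)\rangle\le\Pi\,\langle\beta\sin(\xi_i-\theta)\rangle^2 .
\end{equation}
As a function of $\theta$, the average $\langle\beta\sin(\xi_i-\theta)\rangle$ is a sinusoid of amplitude at most $\langle|\beta|\rangle$. Some $\theta_i\in\Theta$ lies within $\pi/(2m)$ of one of its zeros. Put $W=\sum_{i=1}^3\sin^2(\xi_i-\theta_i)$. Adding \eqref{eq:ex2a} over the three destinations $(i,\theta_i)$ and using the Schwarz inequality, we get
\begin{align*}
\langle\beta^2W\rangle\min_d\SNR_d&\le3\Pi\sin^2\frac\pi{2m}\,\langle|\beta|\rangle^2\\
&\le3\Pi\sin^2\frac\pi{2m}\,\langle\beta^2W\rangle\langle1/W\rangle .
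\end{align*}
Since $\Theta$ is a group modulo $\pi$, the number $\langle1/W\rangle$ does not depend on the $\theta_i$. Its mean over $\bm\tau$ is
\[
\frac2{\pi^3}\int_{[0,\pi]^3}\frac{dx\,dy\,dz}{3-\cos x-\cos y-\cos z}=1.0109\ldots,
\]
by Watson's evaluation of this integral \cite{watson}. Any $\bm\tau$ with $\langle1/W\rangle\le1.011$ gives \eqref{eq:ex2}. Again $U\to\Pi$ by Theorem~\ref{thm:high}.

\medskip
\noindent\emph{A limiting argument for Examples 3 and 4}

From now on all powers are $1$. The next two networks use \emph{weak} links of fixed gain, \emph{strong} links of gain $A$, and \emph{jamming} links of gain $B$. No two weak links end at the same node.

Fix $A$, and suppose that along a sequence $B\to\infty$ there are feasible gains with $\min_d\SNR_d\ge\gamma>0$. By \eqref{eq:energy}, the flows \eqref{eq:flow} are bounded on weak and strong links. In both networks, the flow on any other link is determined from these by conservation at one of its ends. We can therefore pass to a subsequence along which every $\varphi^d$ converges. The limit flows have two properties.

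(a) $\sum_{\text{weak }(j,k)}(\varphi^d_{j,k}/h_{j,k})^2\le1/\gamma$. We call this sum the \emph{energy} of the flow.

(b) If $(j,k)$ is jamming and $(i,k)$, $(j,m)$ are strong, then $\varphi^d_{i,k}\,\varphi^{d'}_{j,m}=0$ for all $d,d'$.

Property (a) follows from \eqref{eq:energy}. Property (b) holds because, before taking the limit,
\[
\varphi^d_{i,k}\,\varphi^{d'}_{j,m}=\frac{A^2}{B}\,u_i\,v^{d'}_m\,\varphi^d_{j,k}.
\]

\medskip
\noindent\emph{Example 3: The order $KL^2$ is sharp}

For all $K\ge1$, $L\ge2$ and $M_0\ge1$, we construct a network with nonnegative channel gains and link SNRs at least $M_0$ such that
\begin{equation}\label{eq:ex3}
\Gamma\le\frac{256\,M}{KL^2}.
\end{equation}

We first define networks $\mathcal G_r$, each with one output node. The network $\mathcal G_0$ is a single weak link of gain $\sqrt{M_0}$ from $S$. For $r\ge1$, put $m=2^r$ and $M_r=mM_{r-1}$. Take $m$ copies of $\mathcal G_{r-1}$ that share only $S$, and append $m$ stages of two layers each. Stage $j$ is built as follows.
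\begin{itemize}
\item It has a node $p_j$ in its first layer and a node $a_j$ in its second, joined by a weak link of gain $\sqrt{M_{r-1}}$.
\item A separate chain of strong links leads from the output of copy $j$ to $p_j$.
\item For $j\ge2$, there is a jamming link $a_{j-1}\to p_j$, and a bypass $a_{j-1}\to b_j\to a_j$ of two strong links through a new node $b_j$.
\end{itemize}
The output of $\mathcal G_r$ is $a_m$. It lies in layer $2^{r+2}-3$.

We claim that a flow of value $t$ through $\mathcal G_r$ that satisfies (b) has energy at least
\begin{equation}\label{eq:rec}
4^{r-1}t^2/M_r .
\end{equation}
For $r=0$, the energy is $t^2/M_0$. For $r\ge1$, let $t_j$ be the flow out of copy $j$, and put $T_j=t_1+\dots+t_j$ and $T_0=0$. If $t_j\ne0$, then by (b) no flow bypasses stage $j$. Its weak link then carries $T_j$. By induction, the energy $\mathcal E$ satisfies
\begin{align*}
M_{r-1}\mathcal E&\ge\sum_{j:\,t_j\ne0}\big(4^{r-2}t_j^2+T_j^2\big)
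\ge2^{r-2}\sum_j2t_jT_j\\
&\ge2^{r-2}\sum_j\big(T_j^2-T_{j-1}^2\big)=2^{r-2}t^2 .
\end{align*}
Since $M_r=2^rM_{r-1}$, this proves \eqref{eq:rec}.

Now let $r$ be the largest integer with $2^{r+2}-2\le L$. Then $4^{r-1}>L^2/256$. Take $K$ copies of $\mathcal G_r$ that share only $S$. Extend their outputs by strong chains, if necessary, to nodes $o_1,\dots,o_K$ in layer $L-1$. Join $o_j$ to destination $d$ with gain $AB^{dj}$. Fix $A$ with $A^2\ge KM_r$, and let $B\ge A$.

The value of a cut in \eqref{eq:M} is at least the sum of $h_{j,k}^2$ over the links leaving it. With the numbers $h_{j,k}^2$ as capacities, the network carries an ordinary flow of value $KM_r$ to any one destination: saturate all weak links and use the bypasses. Hence $M\ge KM_r$.

On the other hand, the last-hop flows $t_j^d=\varphi^d_{o_j,d}$ satisfy \eqref{eq:monge} and sum to $1$ over $j$. As in Example 1, in the limit some destination draws its whole unit of flow from one copy of $\mathcal G_r$. By (a) and \eqref{eq:rec},
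\[
\limsup_{B\to\infty}\Gamma\le M_r/4^{r-1}<256M_r/L^2 .
\]
So \eqref{eq:ex3} holds for large $B$. Letting $M_0\to\infty$ proves the first lower bound in Corollary~\ref{cor:gap}.

The same construction with $r=0$ shows that the penalty approaches $K$ at every depth. There (a) gives $\limsup_B\Gamma\le M_0$. To serve $d$ alone, let $o_j$ transmit with amplitude $B^{-dj}$, and let all other relays use full power. The resulting SNR does not depend on $B$, and it tends to $KM_0$ as $A\to\infty$.

\medskip
\noindent\emph{Example 4: The penalty grows with depth}

Let $K=2$, $L\ge5$ and $m=\lfloor(L-2)/3\rfloor$. A line of strong links runs from $S$ to destination~1 through nodes $a_i\in\mathcal L_i$. In addition, $m$ paths run from $S$ to destination~2. They share no relay with each other or with the line. All links of path $j$ are strong, except for a weak link $p_j\to q_j$ of gain $\sqrt{M_0}$ from layer $3j-1$ to layer $3j$. We add the jamming links
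\[
a_{3j-2}\to p_j,\qquad q_j\to a_{3j+1}.
\]
The part of the line from $a_{3j-2}$ to $a_{3j+1}$ is called segment $j$.

To serve one destination, switch off either the paths or the line, and use full power elsewhere. The jamming links then have no effect. As $A\to\infty$, the SNR tends to $\infty$ for destination~1 and to $mM_0$ for destination~2. Thus $U^+\ge(1-o(1))mM_0$, uniformly in $B$.

Now fix $A$ and consider the limit flows. The flow $\varphi^2$ leaves some $q_j$ along its path, so by (b), $\varphi^1$ vanishes on segment $j$. Let $j^*$ be the last segment on which $\varphi^1$ vanishes, and consider the hop from layer $3j^*-1$ to layer $3j^*$.
\begin{itemize}
\item The line carries none of $\varphi^1$ in this hop.
\item A path $i<j^*$ carries none, since from here it leads only to destination~2.
\item A path $i>j^*$ carries none. Indeed, $\varphi^1$ is nonzero on segment $i$, so by (b) it vanishes on the strong chain leading to $p_i$.
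\end{itemize}
Hence the whole unit of $\varphi^1$ crosses the weak link of path $j^*$, and (a) gives $\limsup_B\Gamma\le M_0$.

The ratio $U^+/\Gamma^+$ therefore exceeds any number below $m$ for suitable $A$ and $B$. Duplicating destination~1 extends this to all $K\ge2$. Taking $M_0\ge L$ completes the proof of Corollary~\ref{cor:gap}.

\medskip
\noindent\emph{Example 5: Negative amplification gains}

Negative gains can cancel forwarded noise \cite{gj}. We use this in the manner of one round of the Schalkwijk--Kailath scheme \cite{sk}. Take $L=3$, with relays $1,2$ in the first layer, relays $3,4$ in the second, and destinations $D_1,D_2$. The links are
\begin{gather*}
h_{S,1}=h_{3,D_d}=\lambda,\qquad h_{4,D_d}=dA,\\
h_{S,2}=h_{1,3}=h_{2,3}=h_{1,4}=A,
\end{gather*}
with $\lambda,A>0$. The cut $\{S,2,3,D_2\}$ shows that $M\le2\lambda^2$.

To serve $D_d$ alone, let relay 1 use full power, and let relay 2 use the gain $-\lambda/(A\sqrt{1+\lambda^2})$. This gain is feasible for $A\ge\lambda$, and it cancels the signal at relay 3. Let relay 3 use full power with a negative gain, so that $x_3\to-z_1$ as $A\to\infty$. Let relay 4 use the gain $\lambda\sqrt{1+\lambda^2}/(dA^2)$, which is feasible for large $A$. Then
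\[
y_{D_d}\to-\lambda z_1+\lambda(\lambda x_S+z_1)+z_{D_d}=\lambda^2x_S+z_{D_d}.
\]
Hence $\liminf_{A\to\infty}U\ge\lambda^4$.

In contrast, $\Gamma\le16\lambda^2$ for every $A$. For any feasible gains, the signal amplitude at $D_d$ has the form $p+dq$ with $|p|\le\lambda$. The noise there has standard deviation $\nu_d\ge1$. Relay 4 hears only relay 1, so $z_1$ appears in $y_{D_2}-y_{D_1}$ with coefficient $q/\lambda$. Suppose that both SNRs are at least $16\lambda^2$. Then $|p+q|\ge4\lambda$, and so $|q|\ge3\lambda$. But also
\[
\frac{|q|}\lambda\le\nu_1+\nu_2\le\frac{3|q|+2\lambda}{4\lambda},
\]
which gives $|q|\le2\lambda$, a contradiction.

Thus $U/\Gamma$ is unbounded for $K=2$ and $L=3$. The restriction $\bm\beta\ge0$ cannot be removed from Theorem~\ref{thm:cut} or from the penalty bound in Corollary~\ref{cor:gap}.

\section{Conclusion}
Unlike linear network coding, ANC with fixed scalar gains pays for multicast. In the generalized high-SNR regime, the worst-case SNR penalty is exactly $K$ for nonnegative channels and of order $K^2$ for real channels. For nonnegative channel and amplification gains and link SNRs of at least $L$, ANC satisfies a multicast max-flow min-cut theorem up to a factor of order $KL^2$, and this order is tight.

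In the latter class, we have determined the order of the gap to the cut bound. The penalty relative to unicast is located only between the orders $K+L$ and $KL^2$. Its exact order remains open, as do the best constant for real channels and the case of complex channels. Our gains come from fixed-point theorems, and we have not addressed how to compute them efficiently.

\end{document}
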